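# CONVERGENCE RATES OF GAUSSIAN PROCESS-BASED SEARCH FOR DETERMINISTIC PROBLEMS WITH NONDEGENERATE MAXIMA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Gaussian process-based search (GPS) algorithm samples solutions in proportion to their modeled probability of beating the incumbent. For deterministic continuous problems, the theorem of Sun, Hong and Hu gives convergence in probability, without a rate, under a condition that excludes smooth correlation functions. We remove that condition. We then find almost sure rates for a twice continuously differentiable objective in $d$ variables whose global maximizers are interior and nondegenerate. With nonnegative interpolation weights, as in the original algorithm, and any nondegenerate continuous stationary correlation, the error after $n$ evaluations is eventually at least $\exp(-Cn^{4/(d+4)})$. The Gaussian correlation attains this bound, up to the value of $C$, with weights from a linear program with $d+1$ equality constraints. Negative weights break the barrier. If the correlation is Matérn with smoothness above $\max\{2,d/2\}$ and the objective lies in its reproducing kernel Hilbert space, then kriging weights, or suitable sparse weights, make GPS behave asymptotically like pure adaptive search. With one evaluation per iteration, the error is then $\exp(-(2/d+o(1))n)$. All rates count objective evaluations only.

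## 1 INTRODUCTION

Two algorithms serve as yardsticks for globally convergent random search. Pure random search samples uniformly from the feasible region. At a nondegenerate interior maximum in dimension $d$, its error after $n$ evaluations has order $n^{-2/d}$. Pure adaptive search (Zabinsky and Smith 1992) samples uniformly from the solutions that beat the incumbent, and its error is $\exp(-(2/d+o(1))n)$. Because the set of such solutions is unknown, pure adaptive search is mostly used as an ideal to guide analysis and design, e.g., by Bulger and Wood (1998) and Maneekul et al. (2025).

The GPS algorithm of Sun et al. (2011) balances exploitation and exploration through a Gaussian process whose mean is a weighted average of the observed values. Their Theorem 1 states that it converges in probability on deterministic continuous problems. The method was developed for noisy discrete problems by Sun et al. (2014) and for noisy continuous problems by Sun et al. (2018). Wang et al. (2025) proved the rate $n^{-1/(d+2)}$, up to logarithms, for related algorithms under noise. These results do not show whether GPS is faster than pure random search on a deterministic problem.

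More is known about other noise-free methods. Over a ball in the function space of a Matérn correlation with smoothness $\nu$, the minimax error is $n^{-\nu/d}$ (Bull 2011), and Thompson sampling attains it up to a factor $\sqrt{\log n}$ (Wang et al. 2026). A fixed objective allows faster rates. Partitioning methods achieve $e^{-cn}$ when the local smoothness is known (Munos 2011) and $e^{-cn/\log n}$ when it is not (Bartlett et al. 2019), with $c$ depending on the objective. De Freitas et al. (2012) obtained a nearly exponential rate for a branch-and-bound method on Gaussian sample paths. Calvin and Žilinskas (2014) analyzed a statistically motivated bivariate method based on Delaunay triangulations. The closest random search is the Lipschitz acceptance-rejection method of Malherbe and Vayatis (2017). At a quadratic maximum, their upper bound is polynomial and their lower bound is the rate of pure adaptive search.

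In this paper we place GPS between the two yardsticks.

- Theorem 1 gives almost sure convergence, for nonnegative weights, without the product condition that Sun et al. (2011) impose on the correlation function.
- Theorem 2 treats $C^2$ objectives with interior nondegenerate maximizers. The best error attainable with nonnegative weights and a fixed continuous stationary covariance is $\exp(-\Theta(n^{4/(d+4)}))$. The lower bound holds for each such objective.
- Theorem 3 allows negative weights. If the process is smooth enough, the objective also lies in its reproducing kernel Hilbert space, and the weights have small variance, then GPS has exactly the exponential rate of pure adaptive search. It needs no Lipschitz constant, norm bound or local search phase.

To our knowledge these are the first rates for GPS that are faster than every power of $n$. They are asymptotic statements about a fixed objective observed without noise, and they do not count the computation needed to draw samples. We do not claim optimality among all optimization methods.

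Section 2 explains the idea on a one-dimensional example. Section 3 studies the Gaussian process and constructs the weights. Section 4 contains the theorems and their proofs, and Section 5 applies them to a test problem.

## 2 DESIRED PROPERTIES OF FAST SAMPLING DISTRIBUTIONS

We consider the problem

$$\max_{x\in\Theta} g(x), \tag{1}$$

where $\Theta\subset\mathbb R^d$ is compact with positive volume and $g$ is evaluated exactly. Write $g^*$ for the maximal value, $\Theta^*$ for the set of maximizers, and

$$\Delta(x)=g^*-g(x),\qquad \rho(x)=\operatorname{dist}(x,\Theta^*).$$

After iteration $k$, let $\mathbb S_k$ be the set of evaluated points and $g_k^*$ the best value found. The *error* is $r_k=g^*-g_k^*$, and the *improving set* is $A_k=\{x\in\Theta:\Delta(x)<r_k\}$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, the volume of a set, or the degree of a multi-index. The letters $c$ and $C$ denote positive deterministic constants that depend only on the problem and on fixed parameters, and they may change from line to line.

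### 2.1 Two Properties

Suppose that uniform proposals are screened and only the accepted ones are evaluated. A fast screening rule should

- accept points of $A_k$ with probability bounded away from zero, so that the error falls polynomially in the number of proposals, and
- accept few other points, so that the number of evaluations is only polylogarithmic in the number of proposals.

The first property holds when the model's standard deviation dominates its prediction error. The second requires that standard deviation to be small.

### 2.2 Idea of the Analysis

The following calculation is motivation only. Take $g(x)=-x^2$ and interpolate linearly between evaluated points with local spacing $h$. For a smooth Gaussian process the standard deviation has order $h^2$. Among $t$ proposals, the largest normal deviate has order $\sqrt{\log t}$. At distance $R$ from the maximizer, proposals are therefore accepted until $h^2\sqrt{\log t}\approx R^2$. This leaves about $(\log t)^{1/4}$ evaluated points at each of about $\log t$ dyadic scales.

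In dimension $d$ the count becomes $n\approx(\log t)^{1+d/4}$, which suggests the exponent $4/(d+4)$. If the standard deviation had order $h^\nu$ with $\nu>2$, few evaluations would be wasted at small scales. We will see that this requires negative weights.

## 3 GAUSSIAN PROCESS-BASED SAMPLING DISTRIBUTION

### 3.1 Mean and Variance of the Process

Let $Z$ be a centered Gaussian process with covariance $\sigma^2\gamma$, where $\sigma>0$ is fixed.

**Condition 1: Condition on the correlation function**

There is a symmetric probability measure $\psi$ on $\mathbb R^d$ with $\gamma(x,y)=\int\cos(\omega^T(x-y))\,\psi(d\omega)$, and $\gamma(x,y)<1$ whenever $x\ne y$.

**Remark 1** By Bochner's theorem, the representation holds for every continuous stationary correlation function. Sun et al. (2011) instead require $\gamma(x,y)=h(|x-y|)$ with $h$ decreasing and $h(|x_1-x_2|)\ge h(|x_0-x_1|)h(|x_0-x_2|)$. Repeatedly taking $x_0$ to be a midpoint gives $h(u)\ge h(2^{-l}u)^{2^l}$. The right side tends to 1 if $1-h(u)=o(u)$. Their condition therefore excludes every nonconstant smooth correlation function, including the Gaussian one, contrary to their Remark 5.

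Given evaluated points $\mathbb S=\{x_1,\dots,x_n\}$, *weights* at $x$ are real numbers $\lambda_i=\lambda_i(x)$ with $\sum_i\lambda_i=1$. They may depend measurably on $x$ and on the history of the search. Following Sun et al. (2011), who take $\lambda_i\ge0$, define

$$Y(x)=Z(x)+\sum_i\lambda_i\,\big(g(x_i)-Z(x_i)\big).$$

Put $z_i=x_i-x$. The mean $\mu(x)$ and the standard deviation $v(x)$ of $Y(x)$ satisfy

$$\mu(x)=\sum_i\lambda_i g(x_i),\qquad v(x)^2=\sigma^2\int\Big|1-\sum_i\lambda_i e^{\mathrm i\,\omega^Tz_i}\Big|^2\psi(d\omega). \tag{2}$$

For $\nu\ge2$, define

$$J_\nu(\lambda,x)=\sum_{1\le|\beta|<\nu}\Big|\sum_i\lambda_i z_i^\beta\Big|+\sum_i|\lambda_i|\,|z_i|^\nu, \tag{3}$$

where $\beta$ ranges over multi-indices. Let $\mathcal H$ be the reproducing kernel Hilbert space of $\sigma^2\gamma$ on $\mathbb R^d$.

**Proposition 1** Under Condition 1, the following statements hold with constants independent of $\mathbb S$, $\lambda$ and $x\in\Theta$.

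(a) If $\int|\omega|^{2\nu}\psi(d\omega)<\infty$, then $v(x)\le CJ_\nu(\lambda,x)$.

(b) If the weights are nonnegative, then $v(x)\ge c_0J_2(\lambda,x)$ for some $c_0>0$. In particular,

$$v(x)\ge c_0\operatorname{dist}(x,\mathbb S)^2. \tag{4}$$

(c) Suppose either that the weights are nonnegative and $g$ is $C^2$ on a neighborhood of $\Theta$, or that $g$ differs by a constant from the restriction of a member of $\mathcal H$. Then there is $B<\infty$ such that

$$|g(x)-\mu(x)|\le Bv(x). \tag{5}$$

*Proof.* (a) The function $e^{\mathrm i\theta}$ differs from its Taylor polynomial of degree $\lceil\nu\rceil-1$ by at most $2|\theta|^\nu$. Insert this expansion in (2). The constant term cancels because $\sum_i\lambda_i=1$, and what remains has modulus at most $2\max\{1,|\omega|\}^\nu J_\nu(\lambda,x)$.

(b) Put $\bar z=\sum_i\lambda_iz_i$ and $Q=\sum_i\lambda_i|z_i|^2$. Since $\gamma<1$ off the diagonal, $\psi$ is not concentrated on a hyperplane through the origin. Hence $\int_{|\omega|\le R}\omega\omega^T\psi(d\omega)$ is positive definite for some $R$.

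The inequality $1-\cos\theta\ge\theta^2/4$ for $|\theta|\le1$ now gives $1-\gamma(x,y)\ge c|x-y|^2$ when $|x-y|\le1/R$. By compactness this extends, with a smaller $c$, to all $x,y\in\Theta$. Keeping the real part in (2) and applying Jensen's inequality, we get

$$v(x)/\sigma\ge\sum_i\lambda_i\big(1-\gamma(x,x_i)\big)\ge cQ.$$

Keeping the imaginary part on $\{|\omega|\le R\}$ and using $|\sin\theta-\theta|\le\theta^2/2$, we get $v(x)/\sigma\ge c|\bar z|-R^2Q/2$. Together these give $|\bar z|+Q\le Cv(x)$, which proves (b).

(c) In the first case, a smooth cutoff extends $g$ from $\Theta$ to a compactly supported $C^2$ function on $\mathbb R^d$. Taylor's theorem gives $|g(x)-\mu(x)|\le C(|\bar z|+Q)$, and (b) applies. In the second case, the reproducing property and the Cauchy–Schwarz inequality give

$$\Big|\varphi(x)-\sum_i\lambda_i\varphi(x_i)\Big|\le\|\varphi\|_{\mathcal H}\,v(x),\qquad\varphi\in\mathcal H. \tag{6}$$

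Adding a constant to $\varphi$ does not change the left side. ∎

### 3.2 Construction of Weights by Linear Programming

Let $J^+(x,\mathbb S)$ be the minimum of $J_2(\lambda,x)$ over nonnegative weights, and let $J_\nu^*(x,\mathbb S)$ be the minimum of $J_\nu(\lambda,x)$ over all weights. Neither increases when $\mathbb S$ grows.

After absolute values are split into positive and negative parts, each minimization is a linear program with $q$ equality constraints, where $q$ is the number of monomials of degree less than $\nu$. For $J^+$ we have $q=d+1$. A basic optimal solution, chosen by a fixed rule, has at most $q$ nonzero weights. At an evaluated point it puts all the weight on that point. Thus the process interpolates the data and, as in the original algorithm, no $n\times n$ matrix is inverted.

These programs are penalized versions of known constructions. Imposing $\bar z=0$ in the first gives Delaunay interpolation (Rajan 1994). Imposing exact polynomial reproduction in the second gives the weighted $\ell_1$ formulas of Davydov and Schaback (2018). We need one estimate for each program.

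**Lemma 1** If every open ball of radius $h$ with center within distance $2h$ of $x$ meets $\mathbb S$, then $J^+(x,\mathbb S)\le10h\operatorname{dist}(x,\mathbb S)$.

*Proof.* Let $x_1$ be a point of $\mathbb S$ nearest to $x$, and let $u=|x-x_1|<h$. We may assume $u>0$. Put $w=x+h(x-x_1)/u$, so that $x=(hx_1+uw)/(h+u)$.

The point $w$ lies in the convex hull of the points of $\mathbb S$ within distance $2h$ of $w$. Otherwise some unit vector $e$ would satisfy $e^T(x_i-w)<0$ for all these points, and the open ball with center $w+he$ and radius $h$ would miss $\mathbb S$.

These points lie within $3h$ of $x$. Substituting a convex combination of them for $w$ gives nonnegative weights with $\bar z=0$ and

$$Q\le\frac{hu^2+9h^2u}{h+u}\le10hu.\qquad∎$$

The next lemma makes no assumption on how the points are arranged. Its proof adapts the determinant argument used for linear bandits (Abbasi-Yadkori et al. 2011).

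**Lemma 2** Let $0<\nu'<\nu$. There are an integer $m$ and a constant $C_0$ with the following property. If $y_1,\dots,y_m\in\Theta$ lie in a cube of side $\delta\le1/2$, then

$$J_\nu^*\big(y_j,\{y_1,\dots,y_{j-1}\}\big)\le C_0\delta^{\nu'}\quad\text{for some }2\le j\le m.$$

*Proof.* Let $P(y)=(y^\beta)_{|\beta|<\nu}\in\mathbb R^q$, $M=\max_\Theta|P|^2$ and $\kappa=\nu-\nu'$. Choose $m$ such that $2^{2\kappa(m-1)-2\nu q}>(1+Mm)^q$. Define

$$G_j=\delta^{2\nu}I+\sum_{i\le j}P(y_i)P(y_i)^T,\qquad w_j=P(y_j)^TG_{j-1}^{-1}P(y_j).$$

The matrix determinant lemma gives

$$\prod_{j=1}^m(1+w_j)=\frac{\det G_m}{\det G_0}\le(1+Mm)^q\delta^{-2\nu q}.$$

Since $\delta\le1/2$, the choice of $m$ forces $w_j\le\delta^{-2\kappa}$ for some $j\ge2$. For this $j$, put $\zeta=G_{j-1}^{-1}P(y_j)$ and $\lambda_i=P(y_i)^T\zeta$ for $i<j$. Then

$$e:=P(y_j)-\sum_{i<j}\lambda_iP(y_i)=\delta^{2\nu}\zeta,\qquad w_j=\zeta^TG_{j-1}\zeta=\delta^{-2\nu}|e|^2+|\lambda|^2.$$

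Hence $|e|\le\delta^{\nu'}$ and $|\lambda|\le\delta^{-\kappa}$.

The coordinate of $e$ with $\beta=0$ is $1-\sum_i\lambda_i$. Add it to $\lambda_1$. The new weights sum to one and satisfy $\sum_i|\lambda_i|\le C\delta^{-\kappa}$, and their residual $e'$ satisfies $|e'|\le C\delta^{\nu'}$.

For $1\le|\beta|<\nu$, the polynomial $(y-y_j)^\beta$ has bounded coefficients and vanishes at $y_j$. Therefore $|\sum_i\lambda_i(y_i-y_j)^\beta|\le C|e'|$. The last sum in (3) is at most $C\delta^{-\kappa}(\sqrt d\,\delta)^\nu\le C\delta^{\nu'}$. ∎

### 3.3 Sampling From a Single Stream of Proposals

Write $\mu_k$ and $v_k$ for the functions in (2) when $\mathbb S=\mathbb S_k$. Let $\xi$ be standard normal, with distribution function $\Phi$. The sampling density of iteration $k+1$ is

$$f_{k+1}=\frac{p_k}{I_k},\qquad p_k(x)=\Pr\{\mu_k(x)+\xi v_k(x)>g_k^*\},\qquad I_k=\int_\Theta p_k(x)\,dx, \tag{7}$$

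where the probability is over $\xi$ alone.

We realize the acceptance-rejection steps of all iterations on one probability space. Let *proposals* $(y,\xi,t)$ form a Poisson process on $\Theta\times\mathbb R\times(0,\infty)$ with intensity $dy\,\Phi(d\xi)\,dt$, independent of the initial points. The initial points count as accepted and evaluated at time $T_0=0$. During iteration $k+1$, examine the proposals in order of time $t$ and accept those with $\mu_k(y)+\xi v_k(y)>g_k^*$. At the time $T_{k+1}$ of the $s$th acceptance, evaluate the $s$ accepted points and update the model.

By the strong Markov property and thinning, these $s$ points are conditionally independent with density $f_{k+1}$. Each $T_k$ is finite as long as the $I_k$ are positive, and $T_k\to\infty$. At any time, at most $s-1$ accepted points await evaluation.

When (5) holds, a proposal examined in iteration $k+1$ obeys two implications:

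$$\Delta(y)<(\xi-B)v_k(y)\ \Longrightarrow\ y\text{ is accepted}, \tag{8}$$

$$y\text{ is accepted}\ \Longrightarrow\ \Delta(y)-r_k<(\xi+B)v_k(y). \tag{9}$$

## 4 CONVERGENCE OF THE GAUSSIAN PROCESS-BASED SEARCH ALGORITHM

### 4.1 The Algorithm and Its Global Convergence

The first assumption holds for every measurable objective covered by Theorem 1 of Sun et al. (2011).

**Assumption 1** The function $g$ is bounded and measurable and attains its maximum. For every $\varepsilon>0$, the set $\{\Delta<\varepsilon\}$ contains a relatively open subset of $\Theta$ with positive volume.

**GPS Algorithm With Batch Size $s\ge1$**

**Step 0.** Draw $s$ independent uniform points of $\Theta$, evaluate them, and call this set $\mathbb S_0$. Put $k=0$.

**Step 1.** Draw $x_{k+1,1},\dots,x_{k+1,s}$ independently from the density (7).

**Step 2.** Evaluate these points and add them to $\mathbb S_k$ to form $\mathbb S_{k+1}$. Increase $k$ by one and return to Step 1.

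After iteration $k$ the algorithm has used $n=s(k+1)$ evaluations.

**Theorem 1** Suppose that Assumption 1 and Condition 1 hold and that the weights are nonnegative. Then $r_k\to0$ almost surely.

*Proof.* By (4), $p_k>0$ outside $\mathbb S_k$. So $I_k>0$, and every accepted point is eventually evaluated.

Fix $\varepsilon>0$ and let $O\subset\{\Delta<\varepsilon\}$ be relatively open with positive volume. For some $u>0$, the set $O'$ of points of $O$ at distance at least $u$ from $\Theta\setminus O$ has positive volume. Almost surely some proposal has $y\in O'$ and $\xi>(g^*-\inf g)/(c_0u^2)$.

If $r_k\ge\varepsilon$ for all $k$, no point of $O$ is ever evaluated. Then $v_k(y)\ge c_0u^2$ and $\mu_k(y)\ge\inf g$ for all $k$, so this proposal is accepted, a contradiction. Since $r_k$ is nonincreasing, the theorem follows. ∎

### 4.2 The Best Rate for Nonnegative Weights

**Assumption 2** The function $g$ is $C^2$ on a neighborhood of $\Theta$. Every global maximizer is an interior point of $\Theta$ at which the Hessian is nonsingular.

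There is no restriction on the other local maxima. By Taylor's theorem and compactness, $\Theta^*$ is finite and

$$c\rho(x)^2\le\Delta(x)\le C\rho(x)^2,\qquad x\in\Theta. \tag{10}$$

In particular, almost surely $r_k>0$ for all $k$.

**Condition 2: Condition on nonnegative weights**

There is a constant $K$ such that $v_k(x)\le KJ^+(x,\mathbb S_k)$ for all $k$ and $x$.

**Remark 2** Suppose that $\int|\omega|^4\psi(d\omega)<\infty$, as for the Gaussian correlation. By Proposition 1(a), Condition 2 holds for the weights that attain $J^+$. It then also holds for the nonnegative weights of least variance.

**Theorem 2** Suppose that Assumption 2 and Condition 1 hold and that the weights are nonnegative. Let $n=s(k+1)$.

(a) There is a constant $C$ such that, almost surely, $r_k\ge\exp(-Cn^{4/(d+4)})$ for all large $k$.

(b) If Condition 2 also holds, there is a constant $c>0$ such that, almost surely, $r_k\le\exp(-cn^{4/(d+4)})$ for all large $k$.

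The proof compares both $n$ and $r_k$ with the proposal time $T_k$. We begin with two lemmas.

**Lemma 3** Under Assumption 2, almost surely, for all large $t$, every proposal up to time $t$ has $\rho(y)>t^{-2/d}$ and $\xi\le3\sqrt{\log_2t}$. Consequently $\log(1/r_k)\le C\log T_k$ for all large $k$.

*Proof.* The expected number of proposals up to time $2^{l+1}$ with $\rho(y)\le2^{-2l/d}$ or $\xi>3\sqrt l$ is at most $C(2^{-l}+2^le^{-9l/2})$. This is summable. Apply the Borel–Cantelli lemma and take $l=\lfloor\log_2t\rfloor$. The last claim follows from (10) and $r_0>0$. ∎

Define

$$D_j=\{x\in\mathbb R^d:\rho(x)\le2^{-j}\},\qquad E_j=D_j\setminus D_{j+1},\qquad t_{ij}=2^{i+jd}.$$

By time $t_{ij}$, the set $D_j$ has received on the order of $2^i$ proposals. Fix $j_0\ge2$ so large that $D_{j_0-2}$ consists of disjoint balls inside $\Theta$, one about each maximizer.

**Lemma 4** Suppose that Assumption 2, (4) and (5) hold. There is a constant $a_1$ such that, with $h_{ij}=a_12^{-j}i^{-1/4}$, the following statements hold almost surely for all large $i$ and all $j_0\le j\le16^i$.

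(a) Every open ball of radius $h_{ij}$ centered in $D_{j-1}$ contains a point evaluated by time $t_{ij}$.

(b) Every proposal in $D_j$ up to time $2t_{ij}$ has $\xi\le3\sqrt i$.

*Proof.* By (10), we can choose $a$ such that $\Delta<c_0a^24^{-j}/2$ on $D_{j-2}$ for all $j\ge j_0$. Put $a_1=2sa$ and $u=a2^{-j}i^{-1/4}$. Take $i$ so large that $\sqrt i\ge2B$ and $2h_{ij}\le2^{-j}$.

Divide $\mathbb R^d$ into cubes of diameter $u$. At most $Ci^{d/4}$ of them lie in $D_{j-2}$. In each of these, the number of proposals with $\xi>\sqrt i$ up to time $t_{ij}$ is Poisson with mean $ci^{-d/4}2^i\Phi(-\sqrt i)$. Since $\log2-1/2>1/10$, this mean exceeds $e^{i/10}$ for large $i$. The series $\sum_i16^ii^{d/4}\exp(-e^{i/10})$ converges. Hence, almost surely, for all large $i$ and all $j_0\le j\le16^i$, each of these cubes receives such a proposal $y$.

If no evaluated point is at distance less than $u$ from $y$ when it arrives, then (4) gives

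$$(\xi-B)v_k(y)\ge\tfrac12\sqrt i\,c_0u^2>\Delta(y),$$

and $y$ is accepted by (8). In either case, by time $t_{ij}$ every point of the cube is at distance less than $2u$ from an accepted point.

An open ball of radius $h_{ij}=2su$ centered in $D_{j-1}$ contains $s$ disjoint open balls of radius $2u$. The cubes containing their centers lie in $D_{j-2}$. The large ball therefore contains $s$ accepted points, and at least one of them has been evaluated. This proves (a).

For given $i$, the expected number of violations of (b), summed over $j$, is at most $C\,16^i2^ie^{-9i/2}$. This is summable because $32<e^{9/2}$. ∎

*Proof of Theorem 2.* Proposition 1 gives (4) and (5). We work on the event of probability one on which Lemmas 3 and 4 hold.

(a) For large $k$, let $i=\lfloor\frac12\log_2T_k\rfloor$. If $j_0\le j\le i/d$, then $t_{ij}\le T_k$. The shell $E_j$ contains at least $ci^{d/4}$ disjoint open balls of radius $h_{ij}$, and by Lemma 4(a) each contains a point of $\mathbb S_k$. Summing over $j$ and using Lemma 3, we obtain

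$$n\ge c(\log T_k)^{1+d/4}\ge c\big(\log(1/r_k)\big)^{1+d/4}.$$

(b) *Step 1: the error in terms of proposal time.* Apply Lemma 4(a) to a ball centered at a maximizer. From time $t_{ij}$ onward, the error is at most $Ch_{ij}^2\le C4^{-j}i^{-1/2}$. Taking $i=j$ shows that

$$\log(1/r_k)\ge c\log T_k\quad\text{for all large }k. \tag{11}$$

Moreover, by (10) there is a finite random $i_0$ such that three things are true for $i\ge i_0$ and $j_0\le j\le16^i$. The conclusions of Lemma 4 hold, $2h_{ij}\le2^{-j}$, and from time $t_{ij}$ onward the error is at most $\frac12\inf_{E_j}\Delta$.

Fix a large $t$ and put $L=\log_2t$. We will show that at most $CL^{1+d/4}$ points are accepted by time $t$. Taking $t=T_k$ and using (11) then proves (b).

*Step 2: points outside $D_{j_0}$.* On $\Theta\setminus D_{j_0}$ we have $\Delta\ge\Delta_0$ for some $\Delta_0>0$. After a finite time the error is at most $\Delta_0/2$. Suppose that $y\notin D_{j_0}$ is accepted after that time and by time $t$, in iteration $k+1$. Then (9), Lemma 3 and Condition 2 give $J^+(y,\mathbb S_k)\ge cL^{-1/2}$.

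We count such points by a volume argument of the kind used in adaptive approximation of convex bodies (Kamenev 1992). Lift points to $\mathbb R^{d+1}$ by $\ell(x)=(x,|x|^2)$. For nonnegative weights at $y$,

$$\sum_i\lambda_i\ell(x_i)-\ell(y)=\big(\bar z,\ Q+2y^T\bar z\big),$$

and $J_2(\lambda,y)$ is at most a constant times the norm of this vector. Hence $\ell(y)$ is at distance at least $\epsilon=cL^{-1/2}$ from the convex hull of $\ell(\mathbb S_k)$. We may take $\epsilon\le1$.

Let $\Omega_k$ be the set of points within distance 1 of this hull. The separating hyperplane theorem shows that the unit ball about $\ell(y)$ has a cap of height $\epsilon$ outside $\Omega_k$. That ball lies in $\Omega_{k+1}$, so $|\Omega_{k+1}|-|\Omega_k|\ge c\epsilon^{(d+2)/2}$. The sets $\Omega_k$ increase and are uniformly bounded. Thus this happens in at most $CL^{(d+2)/4}$ iterations, each of which accepts $s$ points.

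*Step 3: early points in the shells.* By Lemma 3, the remaining proposals lie in shells $E_j$ with $j_0\le j\le2L/d$. Let $i(j)$ be the least $i\ge i_0$ with $16^i\ge j$. Call a proposal in $E_j$ *early* if it arrives by time $t_{i(j),j}$, and *late* otherwise.

For all large $j$ we have $t_{i(j),j}\le2j^{1/4}2^{jd}$. The number of proposals in $E_j$ up to this deterministic time is Poisson with mean at most $Cj^{1/4}$. By the Chernoff bound and the Borel–Cantelli lemma, almost surely it is at most $Cj^{1/4}$, with a larger $C$, for all large $j$. So for large $t$ there are at most $CL^{5/4}\le CL^{1+d/4}$ early proposals in these shells.

*Step 4: late points in the shells.* Let a late proposal $y\in E_j$ be accepted by time $t$, in iteration $k+1$. Its arrival time lies in $(t_{ij},2t_{ij}]$ for some $i(j)\le i\le L$. By (9), Step 1 and Lemma 4(b),

$$v_k(y)\ge\frac{\Delta(y)}{2(3\sqrt i+B)}\ge c\,4^{-j}i^{-1/2}.$$

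All points within $2h_{ij}$ of $y$ lie in $D_{j-1}$. So Lemma 4(a), Lemma 1 and Condition 2 give

$$v_k(y)\le10Kh_{ij}\operatorname{dist}(y,\mathbb S_k).$$

It follows that $\operatorname{dist}(y,\mathbb S_k)\ge c2^{-j}i^{-1/4}\ge c2^{-j}L^{-1/4}$.

Late points of $E_j$ accepted in different iterations are therefore at least $c2^{-j}L^{-1/4}$ apart. By comparing volumes, $E_j$ contains at most $CsL^{d/4}$ late accepted points. Summing over $j\le2L/d$ gives $CL^{1+d/4}$, which completes the count. ∎

### 4.3 The Rate of Pure Adaptive Search for Signed Weights

The barrier in Theorem 2(a) comes from (4), and hence from nonnegativity. We now allow weights of either sign and leave the rest of the algorithm unchanged.

**Assumption 3** On $\Theta$, the function $g$ is the sum of a constant and a member of $\mathcal H$.

**Condition 3: Condition on signed weights**

There are $\nu>\max\{2,d/2\}$ and a constant $K$ such that $v_k(x)\le KJ_\nu^*(x,\mathbb S_k)$ for all $k$ and $x$.

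**Remark 3** Suppose that $\int|\omega|^{2\nu}\psi(d\omega)<\infty$ for such a $\nu$. By Proposition 1(a), Condition 3 holds for the sparse weights that attain $J_\nu^*$. It also holds for the ordinary kriging weights, which minimize $v_k(x)$ subject to $\sum_i\lambda_i=1$.

The Matérn correlation with smoothness $\nu_0$ has spectral density comparable to $(1+|\omega|^2)^{-\nu_0-d/2}$, so the moment is finite for $\nu<\nu_0$. Its space $\mathcal H$ is the Sobolev space $H^{\nu_0+d/2}(\mathbb R^d)$, with an equivalent norm (Wendland 2005, Corollary 10.13). Thus any $\nu_0>\max\{2,d/2\}$ can be used, and Assumption 3 then holds for every $g$ that is $C^\infty$ on a neighborhood of $\Theta$.

Let $f_{k+1}^\circ=\mathbf 1_{A_k}/|A_k|$ be the sampling density of pure adaptive search, and let $H_s=1+\frac12+\dots+\frac1s$.

**Theorem 3** Suppose that Assumptions 2 and 3 and Conditions 1 and 3 hold. Then, almost surely,

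$$\lim_{N\to\infty}\frac1N\sum_{k=1}^N\|f_k-f_k^\circ\|_{L^1}=0\qquad\text{and}\qquad\lim_{k\to\infty}\frac{\log r_k}{k}=-\frac{2H_s}{d}.$$

In particular, for $s=1$ the error after $n$ evaluations is $\exp(-(2/d+o(1))n)$.

*Proof.* Let $\mathcal F_k$ be the history through iteration $k$. We use the martingale strong law: averages of martingale differences with uniformly bounded second moments tend to zero almost surely.

Put $V(r)=|\{\Delta<r\}|$. Second-order expansion at the maximizers shows that $V(r)/r^{d/2}$ has a positive finite limit as $r\downarrow0$. Hence $cr^{d/2}\le V(r)\le Cr^{d/2}$ for $0<r\le\max\Delta$.

*Step 1: preliminary bounds.* Inequality (5) holds by Proposition 1(c). It shows that a proposal in $A_k$ with $\xi\ge B$ is accepted. So, with $b=\Phi(-B)$,

$$p_k\ge b\ \text{ on }A_k,\qquad I_k\ge bV(r_k)>0. \tag{12}$$

While $r_k\ge\varepsilon$, each iteration hits $\{\Delta<\varepsilon\}$ with conditional probability at least $bV(\varepsilon)/|\Theta|$. Hence $r_k\to0$ almost surely.

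Let $W_k=\frac d2\log(r_k/r_{k+1})\ge0$. By (12), $f_{k+1}\le1/(bV(r_k))$. So for $w\ge0$,

$$\Pr\{W_k>w\mid\mathcal F_k\}\le\frac{sV(r_ke^{-2w/d})}{bV(r_k)}\le Ce^{-w}. \tag{13}$$

The martingale strong law gives

$$\frac1N\sum_{k<N}\big(W_k-E[W_k\mid\mathcal F_k]\big)\to0. \tag{14}$$

The conditional means are bounded by (13). Therefore there is a constant $C_1$ such that, almost surely,

$$r_k\ge e^{-C_1k}\quad\text{for all large }k. \tag{15}$$

*Step 2: few sampled points are poorly predicted.* Choose $\nu'$ and $\alpha$ with

$$\max\{2,d/2\}<\nu'<\nu,\qquad 1/2<\alpha<\nu'/d.$$

For $k\ge1$, put $y_k=x_{k+1,1}$ and

$$U_k=\big\{x\in\Theta:v_k(x)>k^{-\alpha}\max\{\Delta(x),r_k\}\big\}.$$

We claim that, almost surely,

$$\#\{k\le N:y_k\in U_k\}=O\big(N^{\alpha d/\nu'}\log N\big)=o(N). \tag{16}$$

Set $R_0=1/2$ and $R_{l+1}=R_l^{\nu'/2}$. Let $l_N$ be the least $l$ with $R_l^2\le e^{-C_1N}$. Because $\nu'>2$, we have $l_N=O(\log N)$. Split $\Theta$ into the following regions, each with a scale $R\le1$:

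- $\{\rho>R_0\}$, with $R=1$;
- $\{R_{l+1}<\rho\le R_l\}$ for $0\le l<l_N$, with $R=R_l$;
- $\{\rho\le R_{l_N}\}$, with $R=R_{l_N}$.

For large $N$ and all $k\le N$, we have $\max\{\Delta,r_k\}\ge cR^{\nu'}$ on each region. For the first two types this follows from (10). For the last, (15) gives $r_k\ge r_N\ge R^2\ge R^{\nu'}$. By Condition 3, a point $y_k\in U_k$ in a region of scale $R$ therefore satisfies

$$J_\nu^*(y_k,\mathbb S_k)>c_1N^{-\alpha}R^{\nu'}$$

for a constant $c_1>0$.

Cover the region by at most $CN^{\alpha d/\nu'}$ cubes of side $\delta=c_2RN^{-\alpha/\nu'}$, where $0<c_2\le1/2$ and $C_0c_2^{\nu'}\le c_1$. The set $\mathbb S_k$ contains $y_1,\dots,y_{k-1}$. So by Lemma 2 and the monotonicity of $J_\nu^*$, each cube contains fewer than $m$ such points. Summing over cubes and regions proves (16).

Since $\Pr\{y_k\in U_k\mid\mathcal F_k\}=\int_{U_k}f_{k+1}$, the martingale strong law turns (16) into

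$$\frac1N\sum_{k=1}^N\int_{U_k}f_{k+1}(x)\,dx\to0. \tag{17}$$

*Step 3: comparison of the densities.* Fix $0<\eta<1$ and let $\Lambda_k=\{x\in\Theta:|\Delta(x)-r_k|<\eta r_k\}$. Outside $U_k\cup\Lambda_k$ we have $\Delta\ne r_k$ and

$$|\Delta-r_k|\ge\tfrac\eta2\max\{\Delta,r_k\}\ge\tfrac\eta2k^\alpha v_k.$$

By (5), a proposal at such a point with $|\xi|+B<\eta k^\alpha/2$ is accepted if and only if it lies in $A_k$. Hence, outside $U_k\cup\Lambda_k$,

$$|p_k-\mathbf 1_{A_k}|\le\epsilon_k:=2\Phi(B-\eta k^\alpha/2).$$

Because $2\alpha>1$, (15) gives $\epsilon_k/V(r_k)\to0$.

On $\Lambda_k$ we use $|p_k-\mathbf 1_{A_k}|\le1$. On $U_k$ we use $|p_k-\mathbf 1_{A_k}|\le p_k/b$, which follows from (12). Since $|I_k-V(r_k)|\le\|p_k-\mathbf 1_{A_k}\|_{L^1}$, we obtain

$$\|f_{k+1}-f_{k+1}^\circ\|_{L^1}\le\frac{2\|p_k-\mathbf 1_{A_k}\|_{L^1}}{I_k}\le\frac2b\left(\int_{U_k}f_{k+1}+\frac{|\Lambda_k|+\epsilon_k|\Theta|}{V(r_k)}\right).$$

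We have $|\Lambda_k|\le V((1+\eta)r_k)-V((1-\eta)r_k)$ and $r_k\to0$. Together with (17), this gives

$$\limsup_{N\to\infty}\frac1N\sum_{k=1}^N\|f_k-f_k^\circ\|_{L^1}\le\frac2b\Big((1+\eta)^{d/2}-(1-\eta)^{d/2}\Big).$$

Letting $\eta\downarrow0$ proves the first assertion.

*Step 4: the constant.* For each $w\ge0$, the probability $\Pr\{W_k>w\mid\mathcal F_k\}$ differs by at most $s\|f_{k+1}-f_{k+1}^\circ\|_{L^1}$ from

$$1-\left(1-\frac{V(r_ke^{-2w/d})}{V(r_k)}\right)^s,$$

and this expression tends to $1-(1-e^{-w})^s$. So, on a single event of probability one, the averages over $k<N$ of these probabilities converge to $1-(1-e^{-w})^s$ for every $w$. By (13) and dominated convergence,

$$\frac1N\sum_{k<N}E[W_k\mid\mathcal F_k]\to\int_0^\infty\big(1-(1-e^{-w})^s\big)\,dw=H_s.$$

Finally, $\sum_{k<N}W_k=\frac d2\log(r_0/r_N)$, so (14) gives the second assertion. ∎

The limiting rate does not depend on $g$, $\sigma$ or $\gamma$. The next result shows that neither term in the threshold $\max\{2,d/2\}$ can be lowered. It leaves open only the boundary case $\nu_0=d/2>2$.

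**Proposition 2** Let $\gamma$ be a Matérn correlation with smoothness $\nu_0$, and suppose that Assumptions 2 and 3 hold. If $\nu_0\le2$ or $\nu_0<d/2$, then for every choice of weights, $k^{-1}\log r_k\to0$ almost surely.

*Proof.* Inequalities (5) and (12) do not use Condition 3, so they still hold. Let $\varphi$ be a smooth function supported in the open unit ball with $\varphi(0)=1$. For $u=\operatorname{dist}(x,\mathbb S)>0$, the function $\varphi((\cdot-x)/u)$ equals 1 at $x$ and vanishes on $\mathbb S$. Since $u\le\operatorname{diam}\Theta$, scaling shows that its norm in $H^{\nu_0+d/2}(\mathbb R^d)$ is at most $Cu^{-\nu_0}$. By (6),

$$v(x)\ge c\operatorname{dist}(x,\mathbb S)^{\nu_0}. \tag{18}$$

If $\nu_0\le2$, this implies (4). The proof of Theorem 2(a) uses the weights only through (4) and (5), so $\log(1/r_k)\le Ck^{4/(d+4)}$ for large $k$.

If $\nu_0<d/2$, fix a ball inside $\Theta$ and consider the grid cubes of diameter $u=ai^{-1/(2\nu_0)}$ contained in it. There are polynomially many in $i$. In each, the number of proposals with $\xi>\sqrt i$ up to time $2^i$ is Poisson with mean at least $e^{i/10}$ for large $i$. So almost surely, for all large $i$, every such cube receives one.

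Choose $a$ with $ca^{\nu_0}/2>\max\Delta$, where $c$ is the constant in (18). By (8), for $\sqrt i\ge2B$ each of these proposals is either accepted or within $u$ of an evaluated point. Balls of radius $2u$ about the points accepted by time $2^i$ thus cover the cubes, so there are at least $ci^{d/(2\nu_0)}$ such points. Taking $i=\lfloor\log_2T_k\rfloor$ and using Lemma 3 gives $\log(1/r_k)\le Ck^{2\nu_0/d}$ for large $k$.

In both cases the bound is $o(k)$, and $r_k\le r_0$. ∎

**Remark 4** By Lemma 3, the proposal time grows at least as a power of $1/r_k$. Uniform acceptance-rejection therefore spends much more computation on the model than the number of evaluations suggests, and the rates matter most when evaluations are expensive. The theorems depend only on the law (7), so they hold for any exact method of sampling from it.

## 5 AN EXAMPLE

We apply the theorems to the test problem of Sun et al. (2011). No simulation results are reported. Let $\Theta=[0,100]^2$ and

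$$g(x_1,x_2)=\phi(x_1)+\phi(x_2),\qquad\phi(u)=10\sin^6(0.05\pi u)\;2^{-2((u-90)/80)^2}.$$

This function is $C^\infty$ and has 25 local maxima. Its unique global maximizer is the interior point $(90,90)$, where the Hessian is $\phi''(90)$ times the identity and

$$\phi''(90)=-60(0.05\pi)^2-\frac{\log2}{160}<0.$$

So Assumption 2 holds. The error of pure random search on this problem has order $1/n$ in probability.

First take the Gaussian correlation $\gamma(x,y)=e^{-|x-y|^2}$ used in their experiments. By Remark 1 it falls outside their convergence theorem, but Theorem 1 covers it. With the weights that attain $J^+$, each prediction uses at most three evaluated points, and Theorem 2 gives, almost surely,

$$\exp(-Cn^{2/3})\le r_k\le\exp(-cn^{2/3})\quad\text{for all large }k.$$

No nonnegative weights and no correlation satisfying Condition 1 can improve the exponent $2/3$.

Next take the Matérn correlation with smoothness $7/2$, the weights that attain $J_3^*$, and $s=1$. Each prediction uses at most six evaluated points. Assumption 3 and Condition 3 hold by Remark 3, and Theorem 3 gives $r_k=e^{-(1+o(1))n}$ almost surely. This is the exponential rate of pure adaptive search, obtained without knowledge of the improving set.
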